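# Mean Shift, Re-Evaluated Weights, and Exponential Blurring

Claude

*Autonomous unpublished manuscript*

Abstract—**Cheng's generalization of mean shift allows the weights of data points to be re-evaluated between iterations, and his termination theorem for blurring comes with a polynomial bound on the number of iterations. It is shown that no such bound holds for re-evaluated weights. All the examples use the flat kernel. If each of $N$ points always carries at least a share $W$ of the total weight, with $N$ large and $W\le N^{-6}$, then the worst-case halting time is $W^{-\Theta(N)}$ in every dimension above one. Weights confined to $[1,3]$ can force $\exp(\Omega(\sqrt N))$ iterations in the plane. For each fixed $0<\varepsilon\le1$, weights confined to $[1,1+\varepsilon]$ can force superpolynomially many iterations in dimension $O(\varepsilon^{-2})$. The weights can be the values of one smooth, though rapidly varying, function of position. The polynomial bound survives when separate groups of points never reconnect, as on the line.**

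Index Terms—**Mean shift, blurring process, halting time, lower bounds, Hegselmann–Krause model, global optimization.**

## I. Introduction

Let the data be $N$ points $s_1,\dots,s_N$ in $R^n$, with positive weights $w_1,\dots,w_N$. Let $K$ be a kernel, for instance the *flat kernel* $F_\lambda$, which is 1 on the closed ball of radius $\lambda$ and 0 outside. One iteration of the *blurring process* [1], [2] performs

$$s_i\leftarrow\frac{\sum_jK(s_j-s_i)w_js_j}{\sum_jK(s_j-s_i)w_j}\tag{1}$$

for all $i$ at once.

Cheng [1, Definition 2] lets the weights be re-evaluated after each iteration, and his optimization algorithm uses this freedom. He also studies termination [1, Theorem 4]. Suppose the data have radius $r$, distinct positions stay $\delta$ apart, nonzero kernel values are at least $\kappa K(0)$, and each weight is at least a share $W$ of the total. The bound stated in his proof is, for $n\ge2$, at most

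$$\frac{8(n-1)r^2}{\kappa W\delta^2}.\tag{2}$$

The argument treats one iteration at a time and does not assume that the weights are fixed.

With the flat kernel and equal weights, blurring is the Hegselmann–Krause model [3]. It halts in polynomial time [4], and in fact in $O(N^4)$ iterations in every dimension [5]. On the line the worst case is $\Theta(N^3)$ [4], [6]. The multidimensional bounds, like the convergence theory for other kernels [7], rest on a function that every iteration improves. That function changes when the weights do.

For changing weights, Chazelle's $s$-energy gives an exponential upper bound [8], [9]. Exponential lower bounds are known for averaging and for random walks when the sequence of graphs may be prescribed [8]–[11]. In blurring, however, the graph is dictated by the positions, and we know of no earlier superpolynomial lower bound for (1) with the flat kernel and polynomially bounded weight ratios.

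This paper shows that for re-evaluated weights the exponential upper bound is the right one. In particular, (2) fails, even in the plane with weights between 1 and 3.

Section II gives the upper bounds. Section III shows how weights can steer one light point among heavy ones. Section IV proves the lower bound $W^{-\Omega(N)}$ for $W\le N^{-6}$. Section V treats nearly equal weights, and Section VI carries the examples over to mean shift optimization.

## II. Upper Bounds

We first show what remains of (2), and then what replaces it.

**Definition 1.** *Two data points are* neighbors *if $K(s_i-s_j)>0$. A* component *is a connected component of this relation. The process has* halted *when no two points at different positions are neighbors. It has* share $W$ *if $w_i\ge W\sum_jw_j$ for all $i$ in every iteration. It is* $\delta$-separated *if different positions are always at least $\delta$ apart.* □

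Points may coincide, and then they stay together. Throughout this section, $K$ is a nonincreasing function of the norm whose nonzero values are at least $\kappa K(0)$, and the process has share $W$. Each neighbor of a point, including the point itself, therefore enters (1) with a coefficient of at least $\rho=\kappa W$.

### A. Blurring Without Reconnection

The following is a dimension-free form of Cheng's radius argument.

**Theorem 1.** *Suppose the process is $\delta$-separated, the data start in a ball of radius $r$, and points of different components never become neighbors. Then the process halts within $2r^2/(\kappa W\delta^2)$ iterations. The condition on components always holds on the line.*

*Proof.* Center the ball at the origin. Suppose some component $C_{T-1}$ at time $T-1$ contains two different positions. It lies in nested components $C_0\supseteq\cdots\supseteq C_{T-1}$ with the same property. Every point of $C_t$ has a neighbor at a different position, so its coefficients $p_j$ in (1) satisfy

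$$\Big\|\sum_jp_js_j\Big\|^2=\sum_jp_j\|s_j\|^2-\frac12\sum_{j,l}p_jp_l\|s_j-s_l\|^2\le\max_{j\in C_t}\|s_j\|^2-\frac{\rho\delta^2}2 .$$

Hence $T\rho\delta^2/2\le r^2$. On the line, the convex hulls of the components are disjoint intervals, and the gaps between them cannot shrink. □

In the plane, an outer point can be idle for a long time and then acquire a neighbor. The argument for (2) does not count such waiting periods.

### B. Blurring With Reconnection

The next bound is essentially Chazelle's [8], [9], and the proof follows his method.

**Theorem 2.** *A $\delta$-separated process starting in a ball of radius $r$ halts within $(4Nr/\delta)(2/\rho)^{N-1}$ iterations. With the flat kernel and $N\ge2$, every process halts within $5W^{-2N}$ iterations, whether separated or not.*

*Proof.* Project the data on a direction and sort the values as $y_1\le\cdots\le y_N$. Put $\omega=\rho/2$ and $\Phi=\sum_i\omega^iy_i$. Cut the list wherever no pair of neighbors straddles the cut. Each resulting block $u,\dots,v$ stays in $[y_u,y_v]$ during the iteration, so it keeps its ranks.

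Write $d_i=y_i-y_u$. For $u\le i<v$, at least $v-i+1$ points of the block have a neighbor of rank above $i$. The new value of rank $i$ is thus at least $y_u+\rho d_{i+1}$, and the block increases $\Phi$ by at least

$$\sum_{i=u}^{v-1}\omega^i\rho d_{i+1}-\sum_{i=u+1}^v\omega^id_i=\sum_{i=u+1}^v\omega^id_i\ge\omega^Nd_v .$$

The total increase of $\Phi$ is at most $2\omega$ times the initial width. That width is at most the sum of the projected lengths of the vectors $s_i-s_1$. Let $\ell_t$ be the largest distance between neighbors at time $t$, and $d$ the initial diameter. Averaging over all directions gives

$$\sum_t\ell_t\le2Nd\,\omega^{1-N}.\tag{3}$$

This proves the first assertion.

For the flat kernel, start from singletons and repeatedly unite two groups whose convex hulls are within distance $\lambda$. The final groups never interact, and each has diameter at most $N\lambda$. Consider one group. By (3), it has $\ell_t>\lambda/2$ at most $4N^2(2/W)^{N-1}$ times. If $0<\ell_t\le\lambda/2$, the neighbor relation is transitive, so two different positions merge. This happens fewer than $N$ times. Since $W\le1/N\le1/2$, the total is at most $5W^{-2N}$. □

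## III. Steering a Light Point

From now on the kernel is $F_\lambda$ with $\lambda\le1$. Each example consists of heavy *stations*, no two of which are neighbors, and one light *shuttle*. Light points also drag heavy clusters in the fixed-weight example of Wedin and Hegarty [12]. Here the shuttle travels, and the displacement it causes on one visit is undone on another.

### A. Routes

We first describe the idealized motion in which stations do not move.

**Definition 2.** *Let $P$ be a discrete set of* sites. *A point $x$* sees *the sites in $P(x)=\{A\in P;\ \|x-A\|\le\lambda\}$. A* move *from $x$ is a positive function $w$ on $P(x)\ne\emptyset$. It* ends *at $\sum_A w(A)A/\sum_A w(A)$, and it exerts the* pull

$$\frac{x-A}{w(A)}\tag{4}$$

*on each $A\in P(x)$. A* route *is a finite sequence of moves $(x_t,w_t)$, each starting where the preceding one ends. It is* $B$-regular *if the sites are at least $\lambda+1/B$ apart, every distance $\|x_t-A\|$ differs from both $0$ and $\lambda$ by at least $1/B$, and $1\le w_t\le B$.*

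*For finite $P$, the* realization with mass $M\ge1$ *is the blurring process that starts with a station at each site and the shuttle at $x_0$. At time $t$, the shuttle has weight $1$. Station $A$ has weight $Mw_t(A)$ if $A\in P(x_t)$, and weight $M$ otherwise. We write $A+e_t(A)$ and $x_t+e_t$ for the actual positions. The realization is* faithful *if all these errors have norm at most $1/(4B)$ at the start of every move.* □

**Claim 1.** Suppose the route is $B$-regular and the errors at time $t$ are at most $1/(4B)$. The following are immediate from (1).

1) The points are at least $1/(2B)$ apart. The only pairs of different neighbors consist of the shuttle and a station in $P(x_t)$. Thus the process has not halted, and all other stations stay where they are.

2) For $A\in P(x_t)$, with $\mu_t=1/(Mw_t(A)+1)$,

$$e_{t+1}(A)=e_t(A)+\mu_t\big(x_t-A+e_t-e_t(A)\big).\tag{5}$$

This change has norm at most $1/M$. Also, $\mu_t(x_t-A)$ is within $1/M^2$ of the pull divided by $M$.

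3) The error $e_{t+1}$ is within $1/M$ of $\sum_Aw_t(A)e_t(A)/\sum_Aw_t(A)$. □

A route *has $(B,\tau)$-windows* if, for each site $A$, the moves that see $A$ are divided into consecutive groups, the *windows* of $A$, each with at most $B\tau$ moves and each but the last with at least $\tau$ moves.

The next lemma places no limit on the length of the route. Its proof uses a quadratic barrier, as in the discrete maximum principle.

**Lemma 1.** *Let a $B$-regular route have $(B,\tau)$-windows, with $x_0$ and all sites in the ball of radius $R\ge1$ about the origin. Suppose that for each site, the total pull on it in each of its windows but the last has norm at most $B$. If*

$$\tau\ge128B^5R^2,\qquad M\ge B\tau^2,\tag{6}$$

*then the realization with mass $M$ is faithful.*

*Proof.* Put $\gamma=1/(8BR^2)$, $E(x)=\gamma(R^2-\|x\|^2)$, and $\sigma=B\tau/M\le1/\tau$. We prove by induction on time that $\|e_t(A)\|\le E(A)$ when a window of $A$ opens, and that at all times

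$$\|e_t(A)\|\le E(A)+\sigma,\qquad\|e_t\|\le E(x_t)+2\sigma.\tag{7}$$

The errors start at zero. The bounds in (7) are below $1/(4B)$, so Claim 1 applies while they hold.

A station moves at most $\sigma$ during a window, which gives the first bound in (7). The second follows from part 3 of Claim 1 and the concavity of $E$.

It remains to consider a window of $A$ other than the last. Let $e$ and $e^+$ be the errors of $A$ before and after it. With sums taken over the window, put $G=\sum\mu_t(x_t-A)$. Then

$$\sum\mu_t\le\sigma,\qquad \|G\|\le\frac BM+\frac{B\tau}{M^2}\le\frac{2B}M .$$

By (5),

$$e^+=\Big(1-\sum\mu_t\Big)e+\sum\mu_t\big(e_t+e-e_t(A)\big)+G .$$

We have $\|e_t+e-e_t(A)\|\le E(x_t)+3\sigma$ and

$$E(x_t)-E(A)=-2\gamma\langle A,x_t-A\rangle-\gamma\|x_t-A\|^2 .$$

Since $\mu_t\ge1/(2BM)$ and $\|x_t-A\|\ge1/B$, it follows that

$$\begin{aligned}\|e^+\|-E(A)&\le(1+2\gamma R)\|G\|+3\sigma^2-\gamma\sum\mu_t\|x_t-A\|^2\\&\le\frac1M\Big(4B+3B-\frac{\tau}{16B^4R^2}\Big)<0.\end{aligned}$$

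This completes the induction. □

### B. Tours

Our routes are sequences of closed *tours* from a common starting point. Places are assigned levels $0,1,2,\dots$, and each tour serves all levels up to the last one it reaches. How far it goes is decided by a deterministic rule of the rotor-walk type [13].

**Definition 3.** *Let $\theta=a/b$ with integers $0<a<b$. The* $(\theta,L)$-schedule *consists of $\lfloor\theta^{-L}\rfloor$ tours, all reaching level $0$. The $i$th tour to reach level $j$ also reaches level $j+1$ if and only if $\lfloor i\theta\rfloor>\lfloor(i-1)\theta\rfloor$.* □

**Claim 2.** Among any $b$ consecutive tours that reach level $j$, exactly $a$ reach level $j+1$. At most $\theta^{j-L}$ tours reach level $j$. In particular, at most one reaches level $L$, and none goes farther. □

## IV. Exponential Blurring in the Plane

The shuttle pulls a light station harder than a heavy one. A rare visit from one side can therefore cancel many visits from the other. In this section the effect is compounded along two parallel rows of stations.

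**Theorem 3.** *There is an $N_0$ such that, for all $N\ge N_0$ and $0<W\le N^{-6}$, some flat-kernel blurring process of $N$ points in the plane has share $W$ and takes at least $W^{-N/400}$ iterations to halt.*

By Theorem 2, the worst case in this range is thus $W^{-\Theta(N)}$ in every dimension $n\ge2$.

*Proof.* Let $q\ge24$ be an integer, $\lambda=1-1/(2q+2)$, and $L=\lfloor(N-7)/4\rfloor$. Put $A_i=(i/2,0)$ for even $i$ and $A_i=(i/2,0.96)$ for odd $i$. The sites are $N-1$ consecutive points $A_i$, beginning with $i=-2L-2$. They are at least 1 apart and have norm at most $N$.

*The moves.* Triangle $i$ has vertices $A_{i-1},A_i,A_{i+1}$, base $A_{i-1}A_{i+1}$, and centroid $c_i$. Choose coordinates in which

$$A_{i-1}=(-\tfrac12,0),\quad A_i=(0,0.96),\quad A_{i+1}=(\tfrac12,0),\quad A_{i+2}=(1,0.96).$$

We use the following moves and their mirror images.

| Start | Sites seen | Weights | End |
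|---|---|---|---|
| $c_i=(0,0.32)$ | $A_{i-1},A_i,A_{i+1}$ | $1,10,10$ | $(3/14,16/35)$ |
| $(3/14,16/35)$ | $A_{i-1},A_i,A_{i+1},A_{i+2}$ | $1,1,1,3$ | $c_{i+1}$ |
| $c_i$ | $A_{i-1},A_i,A_{i+1}$ | $1,1,18$ | $(0.425,0.048)$ |
| $(0.425,0.048)$ | $A_{i-1},A_{i+1}$ | $1,q$ | $z=(\frac12-\frac1{q+1},0)$ |
| $z$ | $A_{i-1},A_{i+1}$ | $1,q$ | $z$ |
| $z$ | $A_{i-1},A_{i+1}$ | $1,1$ | $(0,0)$ |
| $(0,0)$ | $A_{i-1},A_i,A_{i+1}$ | $1,1,1$ | $c_i$ |

In each row, the listed sites are at distances between $1/(q+1)$ and $q/(q+1)$ from the start. All other sites are at distance at least 1.

The first two rows cross to the next triangle. The last five rows, with the *resting move* $z\to z$ made $\tau$ times, *serve* the base. Call the end of the base that receives weight $q$ its *outer* end, and the other its *inner* end. Each resting move pulls the two ends toward each other, with magnitudes

$$\frac q{q+1}\ \text{ on the inner end},\qquad\frac1{q(q+1)}\ \text{ on the outer end}.\tag{8}$$

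*The route.* For $i\ge1$, base $i$ has outer end $A_{i+1}$ and level $\lfloor(i-1)/2\rfloor$. For $i\le0$, it has outer end $A_{i-1}$ and level $\lfloor-i/2\rfloor$. A tour whose last level is $j$ goes from $c_0$ to $c_{2j+2}$, then to $c_{-2j-1}$, and back to $c_0$. On the way it serves each base of level at most $j$ once. It sees only the ends of those bases.

In one tour, a given site is seen by at most 16 crossing moves and at most 12 other nonresting moves. Each of these exerts a pull of norm at most 1. We run the $(1/q^2,L)$-schedule.

*The windows.* Each of $A_0$ and $A_1$ is the inner end of two opposite bases of level 0. Its resting pulls cancel in every tour, and we take single tours as its windows.

Any other site that is seen is the outer end of a base of some level $j\le L$. Group the tours reaching level $j$ into consecutive windows of $q^2$ tours, the last possibly incomplete. If $j=L$, there is only one window. If $j<L$, the site is also the inner end of a base of level $j+1$, lying on its opposite side. By Claim 2, a complete window serves the first base $q^2$ times and the second once. By (8), the resting pulls cancel exactly.

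The hypotheses of Lemma 1 therefore hold with

$$B=30q^2,\qquad R=N,\qquad \tau=128B^5N^2,\qquad M=B\tau^2 .$$

The realization lasts at least $q^{2L}\ge q^{(N-10)/2}$ iterations. Its weights lie in $[1,MB]$, so it has share $1/(Cq^{24}N^5)$ for an absolute constant $C$.

Take the largest $q$ with $Cq^{24}N^5\le1/W$. Since $N^5\le W^{-5/6}$, we have $q\ge W^{-1/150}\ge24$ when $N_0$ is large. Finally, $(N-10)/300\ge N/400$ for $N\ge40$. □

**Remark 1.** Every crossing draws the two rows toward each other, and no resting move in the idealized route pulls them apart. Informally, the rows bend inward slightly until the tension along them resists further bending. The term $-\gamma\sum\mu_t\|x_t-A\|^2$ in Lemma 1 accounts for this. □

## V. Blurring With Nearly Equal Weights

A heavy station can be replaced by many coincident points of ordinary weight. What must then be kept small is the range over which the weight of each station varies.

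### A. Unequal Pulls From Small Changes

**Lemma 2.** *Let $w$ be a move from $x$ that ends at $x$. Let $0<u\le1/2$, and suppose all points within $2u$ of $x$ see the same sites. Given any numbers $c_A\in[4,4+2u^2]$, there is a route of four moves from $x$ to $x$ whose total pull on each $A\in P(x)$ is $c_A(x-A)/w(A)$. It stays within $2u$ of $x$, and its weights lie between $(1-u)w$ and $w/(1-u)$.*

*Proof.* Choose $u_A\in[0,u]$ with $c_A=2+2/(1-u_A^2)$. Let $\bar u$ and $d$ be the $w$-weighted means of $u_A$ and of $u_A(A-x)$, so that $\|d\|\le u$. Use in turn the weights

$$w(A)(1+u_A),\qquad\frac{w(A)}{1+\bar u},\qquad w(A)(1-u_A),\qquad\frac{w(A)}{1-\bar u}.$$

The moves end at $x+d/(1+\bar u)$, $x$, $x-d/(1-\bar u)$, and $x$. Their pulls on $A$, multiplied by $w(A)$, are

$$\frac{x-A}{1+u_A},\qquad(1+\bar u)(x-A)+d,\qquad\frac{x-A}{1-u_A},\qquad(1-\bar u)(x-A)-d .$$

These add up to $c_A(x-A)$. □

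### B. Periodic Media

**Definition 4.** *Let $\Lambda>1$. A* $\Lambda$-medium *consists of a set $P$ of sites, a set $Z$ of* rest points, *positive integer masses $\nu$ on both, a connected graph on $Z$, and a number $0<u\le1/2$ with $(1-u)^{-4}\le\Lambda$. It is invariant under a full-rank lattice of translations of $R^n$, with finitely many sites, rest points, and edges per cell. With $\eta=u^2/20$, it satisfies the following.*

1) *Sites are more than $\lambda$ apart, and each is seen from some rest point. Every distance from a rest point to a site differs from $0$ and $\lambda$ by at least $4u$.*
2) *From each rest point $x$, some move $\nu(A)\alpha_{xA}$ with $|\alpha_{xA}-1|\le\eta$ ends at $x$.*
3) *Each edge can be traversed in either direction by a route with $1\le w(A)/\nu(A)\le\Lambda$, none of whose moves starts at distance $0$ or $\lambda$ from a site.* □

**Lemma 3.** *A $\Lambda$-medium has constants $B$, $\Gamma>0$, and $0<\theta<1$ with the following property. For all positive integers $L$ and $\tau$, there is a $B$-regular route with $(B,\tau)$-windows and at least $\lfloor\theta^{-L}\rfloor$ moves. It stays within distance $O(L)$ of its start and has $1\le w_t(A)/\nu(A)\le\Lambda$. The total pull on $A$ in each of its windows but the last is within $B$ of*

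$$\frac{\Gamma\tau}{\nu(A)}\sum_{x\in Z,\ A\in P(x)}\nu(x)\beta_{xA}(x-A),\tag{9}$$

*where the numbers $\beta_{xA}\in[1-\eta,1+\eta]$ may be chosen freely when the window opens.*

*Proof.* Choose the edge routes periodically. Associate with a site $A$ the rest points that see it and the endpoints of the edges whose routes see it. By periodicity and connectedness, there is an integer $C_0\ge1$ such that any two vertices associated with the same site are within graph distance $C_0$.

Fix a root in $Z$. Let the level $l(x)$ be the integer part of the graph distance from the root to $x$ divided by $C_0$. Let $l(A)$ be the least level of a vertex associated with $A$. Every such vertex has level $l(A)$ or $l(A)+1$.

Put $b=\lceil1/\eta\rceil$ and $\theta=(b-1)/b$, and run the $(\theta,L)$-schedule. A tour whose last level is $j$ goes around a spanning tree of the vertices of level at most $j$, using each edge twice. It stops once at each vertex $x$ and repeats the four moves of Lemma 2 there $\tau\nu(x)$ times, with

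$$w(A)=\sqrt\Lambda\,\nu(A)\alpha_{xA},\qquad c_A=(4+u^2)\,\alpha_{xA}\beta_{xA}\,\theta^{\,l(A)-l(x)} .$$

The factor multiplying $4+u^2$ lies in $[1-2\eta,1+4\eta]$, so $c_A\in[4,4+2u^2]$. The weights used, divided by $\nu(A)$, lie between $\sqrt\Lambda(1-u)^2\ge1$ and $\sqrt\Lambda(1-u)^{-2}\le\Lambda$.

Only tours that reach level $l(A)$ see $A$. Group them into windows of $b$ tours. By Claim 2, a complete window stops $b\theta^{\,l(x)-l(A)}\ge1$ times at each rest point $x$ that sees $A$. These stops exert exactly the pull (9), with $\Gamma=b(4+u^2)/\sqrt\Lambda$.

The number of other moves in a window is bounded by a constant of the medium. Periodicity, with conditions 1 and 3, also gives uniform margins for regularity. Hence one $B$ serves for all $L$, $\tau$, and choices of $\beta$. □

In realizing such a route we keep only the $O(L^n)$ sites that are seen. For an integer $M$, we *split* station $A$ into $M\nu(A)$ coincident points. Each has weight $w_t(A)/\nu(A)$ when $A$ is seen and weight 1 otherwise. The motion is unchanged, there are $O(ML^n)$ points, and all weights lie in $[1,\Lambda]$. Idle points can be added at an unseen site to reach a prescribed $N$.

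**Remark 2.** The initial points can be made distinct. Spread the copies of each station over a tiny ball, keeping their mean. They have the same neighbors, so after one iteration the state is exactly as before. □

### C. Weights Between One and Three

In the triangular lattice a station can be pulled in every direction. Its error can then be corrected directly, and the mass $M$ need not grow with $L$.

**Theorem 4.** *There are constants $c,\delta>0$ such that, for all large $N$, some $\delta$-separated flat-kernel blurring process of $N$ points in the plane, with radius $O(\sqrt N)$ and all weights in $[1,3]$, takes at least $\exp(c\sqrt N)$ iterations to halt.*

For these processes the expression (2) is $O(N^2)$.

*Proof.* Let $P$ be the triangular lattice of side 1, and let $\lambda=0.995$. Let $Z$ be the set of centroids of its triangles, two being joined when their triangles share a side. Take $\nu=\alpha=1$ and $u$ small. A centroid sees exactly the vertices of its triangle.

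Let $A_1A_2A_3$ and $A_1A_2A_4$ be adjacent triangles. From the first centroid, the weights $3,3,1$ lead to a point at distance $4\sqrt3/7<0.99$ from $A_4$. This point sees $A_1,\dots,A_4$ and is more than 1 from every other site. The weights $1,1,1,3$ then lead to the second centroid. So we have a 3-medium.

Apply Lemma 3 with constant integers $\tau\ge\max\{3B,\,3B/(\Gamma\eta)\}$ and $M\ge5B\tau^2$. Put $\sigma=B\tau/M$. When a window of $A$ opens with error $e$, choose

$$\beta_{xA}=1-\frac M{\Gamma\tau}\langle e,x-A\rangle .$$

The six centroids around $A$ satisfy $\sum(x-A)=0$ and $\sum(x-A)(x-A)^{\mathsf T}=I$. Thus (9) equals $-Me$.

We show by induction on time that $\|e\|\le3B/M$ whenever a window opens. This bound makes the choice of $\beta$ admissible. By Claim 1, it keeps the station errors at most $2\sigma$ and the shuttle error at most $3\sigma\le1/(4B)$. Now sum (5) over a window other than the last. The term (9), divided by $M$, cancels $e$. What remains has norm at most

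$$\frac BM+\frac{B\tau}{M^2}+5\sigma^2\le\frac{3B}M .$$

The realization is therefore faithful. After splitting, it has $O(L^2)$ points and radius $O(L)$, is $1/(2B)$-separated, and lasts at least $\lfloor\theta^{-L}\rfloor$ iterations. □

### D. Arbitrarily Small Changes

To steer with smaller changes of weight, we let the shuttle see many stations at once. Extra coordinates keep those stations from seeing each other.

**Theorem 5.** *For each $0<\varepsilon\le1$, there are a dimension $n=O(\varepsilon^{-2})$ and a constant $c>0$ such that, for all large $N$, some flat-kernel blurring process of $N$ points in $R^n$, with all weights in $[1,1+\varepsilon]$, takes at least $\exp(cN^{1/(n+4)})$ iterations to halt.*

*Proof.* It suffices to construct a $(1+\varepsilon)$-medium and admissible numbers $\beta_{xA}$ for which (9) vanishes. Lemmas 3 and 1 then apply with $R=O(L)$, $\tau=O(L^2)$, and $M=O(L^4)$, and splitting gives $O(L^{n+4})$ points.

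*Rest points.* Let $g=2^{-p}$ satisfy $\varepsilon/400<g\le\varepsilon/200$. Put

$$k=2g^{-2}+2,\qquad n=2k+1,\qquad\lambda^2=9/10 .$$

Write points as $(y,z)$, where $y$ is real and the coordinates of $z$ are indexed modulo $2k$. Let $H\ge2$ be a large integer, to be chosen last, and let $D=(4p+2)H$. The *zone* of $y$ has index $j(y)=\lfloor y/D\rfloor\bmod2k$. Let $d(y)$ be the distance from $y$ to $D\mathbb Z$.

Consider the points $v=(y,z)$ for which $y$ and $z_{j(y)}$ are multiples of $g$ and all other coordinates are integers. The *order* $o(v)$ is the least $i\ge0$ with $2^iz_{j(y)}\in\mathbb Z$. Set

$$\nu(v)=\min\big\{1,\ \max\{0,\ d(y)/H+1-2o(v)\}\big\},\tag{10}$$

and let $Z$ consist of the points of positive mass. The masses are rational and are scaled to integers at the end.

Thus the lines with integer $z$ run through all zones. Toward the middle of zone $j$, lines of order $1,2,\dots,p$ fade in one order at a time, until they fill a square grid in the coordinates $y$ and $z_j$.

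*Sites.* Label the residues of $(y,z_{j(y)})$ modulo 1 by $1,\dots,g^{-2}$. The *color* of $v$ is $j(y)$ plus twice its label, modulo $k$. Its *color coordinates* are the two coordinates of $z$ whose indices are congruent to its color modulo $k$. Neither is $z_{j(y)}$.

Adding $\pm1/2$ to each color coordinate of $v\in Z$ gives four sites, each of mass $\nu(v)$. Each site arises from exactly four rest points, its *parents*. They have the same mass and color, and their mean is the site. The construction has period 1 in each coordinate of $z$ and period $2kD$ in $y$.

Suppose two rest points differ by less than 1 in $y$. Either they lie in the same zone, or both have order 0 by (10). In both cases, each has integer values in the color coordinates of either.

It follows that distinct sites are at least 1 apart. This is clear if they differ by at least 1 in $y$, so suppose they do not. If their colors differ, they differ by at least $1/2$ in four coordinates. If their colors agree, they lie in the same zone, because $k$ is even and adjacent zones use colors of opposite parity. They then have the same label, so their difference is a nonzero integer vector.

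The same observation shows that a rest point $x$ sees exactly the four sites of each point of

$$Y(x)=\{v\in Z;\ \|v-x\|^2\le2/5\},$$

and that these quadruples are disjoint. Squared distances from rest points to sites are multiples of $g^2$, and they are at least $1/2$. They differ from $9/10$ by at least $g^2/5$. Hence condition 1 of Definition 4 holds, together with $(1-u)^{-4}\le1+\varepsilon$, for some $u$ independent of $H$. Fix this $u$.

*Local moments.* The set $Y(x)$ lies in the plane through $x$ with coordinates $y$ and $z_j$, where $j$ is the zone of $x$. We claim that its masses are symmetric under reflection of $z_j$ about $x$.

Let $i$ be the largest order of a rest point differing from $x$ by less than 1 in $y$. If $i=0$, then $Y(x)$ lies on a line in the $y$ direction. Otherwise, by (10), throughout this range of $y$ the orders below $i$ have mass 1, and the mass at order $i$ depends only on $y$. Since $o(x)\le i$, the reflection preserves both $2^{1-i}\mathbb Z$ and $2^{-i}\mathbb Z$. This proves the claim.

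Let $\bar y$ and $V$ be the $\nu$-weighted means of $y_v-y_x$ and $(y_v-y_x)^2$ over $Y(x)$. We show that, uniformly in $x$,

$$\bar y\to0\ \text{ as }H\to\infty,\qquad V\ge1/50\ \text{ for large }H.\tag{11}$$

The disc of radius $\sqrt{2/5}$ about $x$ contains $O(g^{-2})$ grid points, with total mass at least 1. Replace the mass of each by the mass its line has at $y=y_x$. This changes each mass by at most $1/H$, and makes the mean of $y_v-y_x$ zero.

The resulting measure is a nonnegative combination of counting measures on grids $g\mathbb Z\times2^{-i}\mathbb Z$, $i\ge0$, restricted to the disc. In each such grid, at least half of the lines meeting the disc pass within $1/2$ of $x$. These are the longest lines, so they carry at least half of the points. Each extends at least $3/8$ to either side of $y_x$. The second moment is therefore at least $\frac12\cdot\frac13(3/8)^2>1/50$, and (11) follows.

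*Moves.* Give the four sites of each $v\in Y(x)$ the weight $\nu(v)(1+\xi(y_v-y_x))$. By symmetry, the resulting move changes only $y$. It changes $y$ by $\zeta$ when

$$\xi=\frac{\zeta-\bar y}{V-\zeta\bar y}.\tag{12}$$

Let $\xi_x$ be the value for $\zeta=0$. For large $H$ we have $|\xi_x|\le\eta$, which gives condition 2.

For $\zeta=\pm g$ and large $H$ we have $|\xi|\le60g$. Since $(1+60g)/(1-60g)\le1+\varepsilon$, these moves satisfy condition 3 after rescaling. In the middle of zone $j$, the set $Y(x)$ is the full square grid in the disc, with masses 1. There the same moves are available in the $z_j$ direction.

Join two rest points when one of these steps leads from one to the other. From any rest point one can go to the middle of its zone, and then to a line with integer $z$. Such a line crosses zones of every index, and in zone $j$ one can change $z_j$ by $\pm1$. The graph is therefore connected, and we have a medium.

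*Balance.* The rest points that see a site $A$ form the disjoint union of the sets $Y(v)$ over its four parents $v$. For $x\in Y(v)$, take $\beta_{xA}=1+\xi_v(y_x-y_v)$. By the choice of $\xi_v$,

$$\sum_{x\in Y(v)}\nu(x)\beta_{xA}(x-A)=(v-A)\sum_{x\in Y(v)}\nu(x)\beta_{xA}.$$

By periodicity, the last sum is the same for all four parents. Their mean is $A$, so (9) vanishes. □

## VI. Mean Shift Optimization

So far the weights have been prescribed as functions of time. In the optimization method of [1, Section VI], they are computed from a fixed target function $f$, either as $w_i=f(s_i)$ or by the density-balancing rule

$$w_i=\frac{f(s_i)}{\sum_jK(s_j-s_i)}.\tag{13}$$

**Theorem 6.** *The lower bounds of Theorems 3, 4, and 5 hold with $w_i=f(s_i)$, where $f$ is a smooth function that depends on the instance and respects the stated restriction on the weights. With rule (13) and the flat kernel, there are, for all large $N$, planar data of size $N$ and a smooth $f$ with $1\le f\le3$ for which blurring takes $\exp(\Omega(\sqrt N))$ iterations.*

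*Proof.* Regard the weight of the shuttle, and the common weight of the points of each station it sees, as separate parameters at each time. There are finitely many parameters, and no other weight affects the motion. All neighbor relations hold with a margin. They therefore persist on a nonempty open set of parameters within the allowed range, and on this set the positions are rational functions of the parameters.

We claim that for generic parameters no position is assigned a value twice. By regularity, different stations never share a position, even at different times, and neither do a station and the shuttle. Suppose a station is seen at times $t<t'$. Its position at $t'$ depends nontrivially on its weight at the last time before $t'$ that it was seen, while its position at $t$ does not. Likewise, the position of the shuttle at $t'$ depends nontrivially on the weights at $t'-1$, while its earlier positions do not. Each coincidence is thus confined to a proper algebraic subset, which proves the claim.

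Now interpolate the finitely many values by bump functions with small disjoint supports, added to a constant in the allowed range. This gives $f$.

For (13), use the medium of Theorem 4 with $M$ copies of each station. Assign the value $w_t(A)$ to a station that is seen. Its total weight is then $Mw_t(A)/(M+1)$. When the shuttle sees $j$ stations, where $j$ is 3 or 4, assign it the value $(jM+1)/(2M)\in[1,3]$. Its weight is then $1/(2M)$. The process is the realization with mass $2M^2/(M+1)\ge M$. The error estimate in Theorem 4 does not need the mass to be an integer, so it applies with this mass. Perturb and interpolate as before. □

## VII. Concluding Remarks

Re-evaluating the weights, with shares bounded below, does not prevent flat-kernel blurring from halting. It does remove the polynomial time bound, unless further conditions are imposed. One sufficient condition, for separated data, is that components never reconnect. Closeness of the weights to each other is not sufficient: the dimension-free bound $O(N^4)$ for equal weights has no polynomial counterpart under any fixed relative tolerance.

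Several questions remain. For weights in $[1,3]$ in the plane, the worst case lies between $\exp(\Omega(\sqrt N))$ and $\exp(O(N\log N))$. We do not know whether a sufficiently small tolerance restores polynomial time in a fixed dimension. The lower bounds are proved only for the flat kernel. Finally, Theorem 6 gives no control of the derivatives of $f$, and it leaves open the halting time of (13) for a slowly varying or constant target.

## References

[1] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, pp. 790-799, 1995.

[2] K. Fukunaga and L.D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Information Theory*, vol. 21, pp. 32-40, 1975.

[3] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence: Models, analysis, and simulation," *J. Artificial Societies and Social Simulation*, vol. 5, no. 3, 2002.

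[4] A. Bhattacharyya, M. Braverman, B. Chazelle, and H.L. Nguyen, "On the convergence of the Hegselmann-Krause system," *Proc. Innovations in Theoretical Computer Science*, pp. 61-66, 2013.

[5] A. Martinsson, "An improved energy argument for the Hegselmann-Krause model," arXiv:1501.02183, 2015.

[6] "A Hegselmann-Krause chain with cubic freezing time," arXiv:2612.23998, 2026.

[7] R. Yamasaki and T. Tanaka, "Convergence analysis of blurring mean shift," arXiv:2402.15146, 2024.

[8] B. Chazelle, "The total s-energy of a multiagent system," *SIAM J. Control and Optimization*, vol. 49, pp. 1680-1706, 2011.

[9] B. Chazelle, "A sharp bound on the s-energy and its applications to averaging systems," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[10] A. Olshevsky and J.N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Trans. Automatic Control*, vol. 58, 2013.

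[11] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world (cover time of a simple random walk on evolving graphs)," *Proc. ICALP*, 2008.

[12] E. Wedin and P. Hegarty, "A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics," *Discrete and Computational Geometry*, vol. 53, 2015.

[13] A.E. Holroyd and J. Propp, "Rotor walks and Markov chains," *Algorithmic Probability and Combinatorics*, Contemporary Mathematics, vol. 520, 2010.
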